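\documentclass[twoside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemme}[theo]{Lemma}
\numberwithin{equation}{section}

\newcommand\egaldef{\stackrel{\mbox{\upshape\tiny def}}{=}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EX}{{\bar\alpha}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{An elementary derivation of the heavy load expansions for the
mean field equations of a star-shaped network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stationary mean field equations of a symmetrical
star-shaped network under the ``min'' bandwidth sharing policy. Fayolle
and Lasgouttes described their solution, as the load tends to $1$, by
means of complex analysis. Here the equations are read as a difference
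scheme, and Taylor's formula and Gronwall's inequality give expansions
to every order for the mean and for the tail constant. The leading terms
of Fayolle and Lasgouttes are confirmed. Their theorem is not correct as
printed, because it omits lower order terms; we supply these terms and
prove that the first one is not zero.
\end{abstract}

\section{Model description}\label{sec.model}

Take a star-shaped network in which every link has capacity $1$ and load
$\rho\in(0,1)$, and every route uses two links. Under the ``min''
policy, a connection whose links carry $k$ and $\ell$ connections is
served at rate $\min(1/k,1/\ell)$. For a large network, the mean field
heuristic of Fayolle \emph{et al.}~\cite{FFLMR} gives the following
equations for the law $(\alpha_k)_{k\geq0}$ of the number of connections
on a link:
\begin{equation}\label{eq.mf}
 \alpha_{k+1}u_{k+1}=\rho\EX\alpha_k\quad(k\geq0),\qquad
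 u_k\egaldef\sum_{\ell>0}(k\wedge\ell)\alpha_\ell,\qquad
 \EX\egaldef\sum_{k>0}k\alpha_k .
\end{equation}
These equations are our starting point, and their derivation from the
network is not discussed. A \emph{solution} is a probability
distribution which satisfies~(\ref{eq.mf}) with $0<\EX<\infty$. The
quantities of interest are $\EX$ and\footnote{In~\cite{FL}, $\EX$ is
written $\alpha'(1,\rho)$ and $\xi=a_1/(\eps^3\EX)$, where
$a_1/(\rho^{-1}-z)$ is the polar part of $\sum\alpha_kz^k$ at
$\rho^{-1}$. Thus $a_1=K/\rho$, and the two definitions of $\xi$ agree.
One display there reads $a_1=\rho K$; that convention would only add
$-2\eps$ to $\log\xi$.}
\[
 K\egaldef\lim_{k\to\infty}\rho^{-k}\alpha_k,\qquad
 \xi\egaldef\frac{K}{\rho\,\eps^3\EX},\qquad
 \mbox{where }\eps\egaldef-\log\rho .
\]

Fayolle and Lasgouttes~\cite{FL} found that their behaviour as
$\rho\to1$ is governed by the system
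\begin{equation}\label{eq.sysz}
 z\mathsf c'+\mathsf c\mathsf v=0,\qquad
 z\mathsf v''+\mathsf v'=\mathsf c,\qquad
 \mathsf v(0)=0,\quad \mathsf v'(0)=\mathsf c(0)=1,
\end{equation}
a form of the Blasius equation, through the constants
\[
 A\egaldef\int_0^\infty\mathsf c(z)\,dz,\qquad
 m\egaldef\frac1A\int_0^\infty\mathsf c(z)\log z\,dz ,
\]
which they write $c^*(1,1)$ and $\partial_s\log c^*(1,1)$. Their main
result, Theorem~3.3 of~\cite{FL}, states that for some $d>1$
\begin{equation}\label{eq.FL}
 \EX=\frac1{A\eps^2}+\OO(\eps^d),\qquad
 \rho\xi=\exp\Bigl[\frac1{A\eps}-m\Bigr]\bigl(1+\OO(\eps^d)\bigr).
\end{equation}
The argument goes through Hadamard products, a meromorphic continuation,
a functional equation for an entire function and Mellin transforms. The
step which compares $\rho<1$ with $\rho=1$ is explicitly left out, and
we know of no later proof.

This paper gives a short and complete proof by real variable methods. It
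also shows that~(\ref{eq.FL}) has to be corrected. With $d=2$,
Theorem~\ref{theo.main} reads
\begin{align*}
 \EX&=\frac1{A\eps^2}+\frac\kappa\eps+p_0+p_1\eps+\OO(\eps^2),\\
 \rho\xi&=\exp\Bigl[\frac1{A\eps}+m+\kappa+q_1\eps\Bigr]
          \bigl(1+\OO(\eps^2)\bigr),
\end{align*}
for certain constants $\kappa,p_0,p_1,q_1$, and the same proof covers
every $d$. Since $1/\eps=1/(1-\rho)-1/2+o(1)$, the two equivalents
announced in~\cite{FL,FFLMR} follow, with a value for the constant $B$:
\[
 \EX\sim\frac1{(1-\rho)^2A},\qquad
 K\sim(1-\rho)B\exp\Bigl[\frac1{(1-\rho)A}\Bigr],\qquad
 B=\frac{e^{m+\kappa-1/(2A)}}{A}.
\]
The proof occupies Sections~\ref{sec.diff} and~\ref{sec.asymp}.
Section~\ref{sec.rem}, on which it does not depend, shows that solutions
exist and that $\kappa>0$, so that~(\ref{eq.FL}) is false as it stands.

The scaling, the system~(\ref{eq.sysz}) and the idea of finding $\xi$
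from an ``anchoring'' condition are taken from~\cite{FL}. The
recursion~(\ref{eq.rec}) below is the functional equation of that paper
restricted to a grid, where it is a mere rewriting of~(\ref{eq.mf}). The
simplification comes from never leaving this grid, on which the factors
of the recursion lie in $[0,1]$. We then follow the classical way of
expanding the error of a difference scheme (see Gragg~\cite{Gra} and
Hairer and Lubich~\cite{HL}), and solve the limit system by an iteration
of the kind used by Weyl~\cite{Wey}. No result of these papers is
assumed.

\section{A difference equation for the rescaled distribution}
\label{sec.diff}

For a function $f$ bounded on $\{t-\eps,t-2\eps,\ldots\}$, let
\[
 Sf(t)\egaldef\eps^2\sum_{j\geq1}j\,e^{t-j\eps}f(t-j\eps).
\]
The operator $S$ is positive, and
\begin{equation}\label{eq.S1}
 S1(t)=\sigma e^t\leq e^t,\qquad
 \sigma\egaldef\frac{\eps^2}{2\cosh\eps-2}=1+\OO(\eps^2).
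\end{equation}

\begin{lemme}\label{lem.rec}
For any solution, the limit $K$ exists in $(0,\infty)$. Define
\[
 L\egaldef\log(\rho\xi),\qquad G\egaldef\{L-k\eps,\ k\geq0\},\qquad
 y(L-k\eps)\egaldef\frac{\alpha_k}{K\rho^k}.
\]
\begin{itemize}
\item[(a)] On the grid $G$, one has $0<y\leq1$ and $y(-\infty)=1$, the
function $\eps Sy$ is nondecreasing with values in $[0,1]$, and
\begin{equation}\label{eq.rec}
 y(t+\eps)=\bigl(1-\eps Sy(t)\bigr)y(t),\qquad t\in G,\ t<L.
\end{equation}
\item[(b)] At the end of the grid,
\begin{equation}\label{eq.anchor}
 Sy(L)=\frac1\eps,\qquad Sy(L+\eps)-Sy(L)=\frac1{\eps\EX}.
\end{equation}
\end{itemize}
\end{lemme}

\begin{proof}
For $k\geq1$, $u_k$ is positive and increases to $\EX$. So all the
$\alpha_k$ are positive and $\alpha_{k+1}/\alpha_k\to\rho<1$. Hence
$\EX-u_k=\sum_{j\geq1}j\alpha_{k+j}$ is summable, and
$\rho^{-k}\alpha_k=\alpha_0\prod_{i=1}^k(\EX/u_i)$ increases to a finite
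limit $K$. At the point $t=L-k\eps$ one has
$e^ty(t)=\alpha_k/(\eps^3\EX)$, whence
\[
 \eps Sy(L-k\eps)=\frac1\EX\sum_{j\geq1}j\alpha_{k+j}=
 \begin{cases}1-u_k/\EX,&k\geq0,\\ 1+1/\EX,&k=-1.\end{cases}
\]
Thus~(\ref{eq.rec}) is~(\ref{eq.mf}), and the cases $k=0,-1$
give~(\ref{eq.anchor}).
\end{proof}

\section{On the expansions near $\rho=1$}\label{sec.asymp}

We build a smooth function which nearly satisfies~(\ref{eq.rec}), check
that $y$ is close to it, and insert it in~(\ref{eq.anchor}).

Write $If(t)\egaldef\int_{-\infty}^tf(s)\,ds$. In terms of
$c(t)=\mathsf c(e^t)$ and $v(t)=\mathsf v(e^t)$, the
system~(\ref{eq.sysz}) becomes the formal limit of~(\ref{eq.rec}):
\begin{equation}\label{eq.sys}
 c'=-vc,\qquad v=I^2h,\qquad h\egaldef e^tc,\qquad c(-\infty)=1 .
\end{equation}
Let $\cE$ be the space of smooth functions $f$ such that
$f^{(j)}(t)=\OO(e^{\theta t})$ on $\RR$, for each $j\geq0$ and each
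$\theta\in(0,1]$. It is stable under products, differentiation and $I$.

\begin{lemme}\label{lem.ode}\mbox{ }
\begin{itemize}
\item[(a)] The system~(\ref{eq.sys}) has a unique solution. It satisfies
$v\in\cE$, $v(+\infty)=+\infty$, $0<c\leq1$, and
$c(t)=\OO(e^{-\lambda t})$ for each $\lambda\geq0$.
\item[(b)] For each $f\in\cE$, the equation $g'+I^2(hg)=f$ has a
solution $g\in\cE$.
\end{itemize}
\end{lemme}

\begin{proof}
(a) A solution has $c>0$, hence $v>0$ and $c\leq1$. The solutions are
therefore the fixed points of $\Phi f\egaldef\exp(-I^3(e^tf))$ among
continuous functions $f:\RR\to[0,1]$. Since
$|\Phi f-\Phi\tilde f|\leq I^3(e^t|f-\tilde f|)$, induction gives
\begin{equation}\label{eq.picard}
 |\Phi^nf-\Phi^n\tilde f|\leq e^{nt}/(n!)^3 .
\end{equation}
So there is exactly one fixed point, and it is smooth. As $v'$ is
positive and increasing, $v\to+\infty$, which gives the decay of $c$.
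From $h'=(1-v)h$, each $h^{(j)}$ is $h$ times a polynomial in $v,v',h$,
and these three functions lie between $0$ and $e^t$. Thus
$h^{(j)}=\OO(e^{-|t|})$, so that $h$ and $v$ are in $\cE$.

(b) Let $Qg\egaldef I^3(hg)$. Since
$x^2/2\leq\theta^{-2}e^{\theta x}$ for $x\geq0$,
\[
 e^{-\theta t}|Qg(t)|\leq
 \theta^{-2}\int_{-\infty}^th(s)\,e^{-\theta s}|g(s)|\,ds .
\]
As $\int_\RR h=A$, a bound $|If|\leq Me^{\theta t}$ implies
$|Q^nIf|\leq Me^{\theta t}(A/\theta^2)^n/n!$. Hence
$g\egaldef\sum_{n\geq0}(-Q)^nIf$ is continuous, is $\OO(e^{\theta t})$
for each $\theta\in(0,1]$, and satisfies $g=If-I^3(hg)$. Differentiating
this identity repeatedly shows that $g\in\cE$.
\end{proof}

From here on, $N\geq1$ is a fixed integer and $\eps\leq1$ is small
enough. The constants in $\OO(\cdot)$ may depend on $N$, but not on
$\eps$, on $t$ or on the solution of~(\ref{eq.mf}).

\begin{lemme}\label{lem.approx}
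Let $g_0=1$. There exist $g_1,g_2,\ldots\in\cE$, independent of $N$ and
$\eps$, such that, with $v_n\egaldef I^2(hg_n)$, the functions
\[
 V\egaldef\sigma\sum_{n<N}\eps^nv_n,\qquad
 Y(t)\egaldef\frac{V(t+\eps)-2V(t)+V(t-\eps)}{\eps^2e^t}
\]
satisfy $SY=V$, $Y(-\infty)=1$, $Y(t)=\OO(e^{-\lambda t})$ for each
$\lambda\geq0$, and
\begin{equation}\label{eq.approx}
 Y(t+\eps)=\bigl(1-\eps V(t)\bigr)Y(t)+\OO(\eps^{N+1}e^{-|t|}),
 \qquad t\in\RR.
\end{equation}
\end{lemme}

\begin{proof}
Let $g_1,g_2,\ldots\in\cE$ be arbitrary for the moment. Then
$v_n\in\cE$, and the series $SY$ telescopes to $V$. Since
$v_n''=e^tcg_n$,
\begin{equation}\label{eq.Y}
 Y(t)=\sigma\sum_{n<N}\eps^n\int_{-1}^1(1-|s|)\,e^{\eps s}\,
      (cg_n)(t+\eps s)\,ds .
\end{equation}
This gives the bound on $Y$, and
$Y(-\infty)=\sigma\int_{-1}^1(1-|s|)e^{\eps s}ds=1$.

The error term in~(\ref{eq.approx}) is $\eps R$, where
\[
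 R\egaldef\int_0^1Y'(t+\eps s)\,ds+V(t)Y(t).
\]
By~(\ref{eq.Y}), $R$ is a smooth function of $\eps\in[0,1]$. Each of its
derivatives in $\eps$ is a finite sum of integrals, with bounded weights
and over bounded sets, of the expressions
\[
 (cg_i)^{(j+1)}(t+\eps x),\qquad v_k(t)\,(cg_i)^{(j)}(t+\eps x),
 \qquad j\geq0,\ |x|\leq2 .
\]
Because $(cg)'=c\,(g'-vg)$, these expressions are $\OO(e^{-|t|})$, and
for $\eps=0$ they belong to $c\,\cE$. By Taylor's formula, it is enough
to cancel the coefficients of $\eps^0,\ldots,\eps^{N-1}$ in $R$. The
first one is $c'+vc=0$. For $1\leq n<N$, the terms of order $\eps^n$
which contain $g_n$ are $(cg_n)'+vcg_n+cv_n$. The coefficient of
$\eps^n$ is therefore
\[
 c\,\bigl[g_n'+I^2(hg_n)-f_n\bigr],
\]
where $f_n\in\cE$ depends only on $g_0,\ldots,g_{n-1}$.
Lemma~\ref{lem.ode}(b) now provides $g_1,g_2,\ldots$ in turn.
\end{proof}

\begin{lemme}\label{lem.stab}
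On $G$, the difference $\delta\egaldef y-Y$ satisfies
$e^t\delta(t)=\OO(\eps^{N/2}e^{-|t|})$.
\end{lemme}

\begin{proof}
Subtracting~(\ref{eq.approx}) from~(\ref{eq.rec}) gives, for $t\in G$,
$t<L$,
\[
 \delta(t+\eps)=\bigl(1-\eps Sy(t)\bigr)\delta(t)
   -\eps Y(t)\,S\delta(t)+\OO(\eps^{N+1}e^{-|t|}).
\]
Let $F(t)\egaldef\eps^N+\sup\{|\delta(s)|:s\in G,\ s\leq t\}$. The
factor $1-\eps Sy$ lies in $[0,1]$, while $|S\delta(t)|\leq e^tF(t)$
by~(\ref{eq.S1}) and $e^tY(t)=\OO(e^{-|t|})$. So, for some constant $M$,
\[
 F(t+\eps)\leq\bigl(1+M\eps e^{-|t|}\bigr)F(t).
\]
Since $F(-\infty)=\eps^N$ and $\eps\sum_{t\in G}e^{-|t|}\leq3$, it
follows that $|\delta|\leq e^{3M}\eps^N$ on the whole grid. This settles
the case $t\leq0$.

Now fix $T$ with $v(T)\geq5$. On $G\cap[T,T+1]$ one has
$Sy=V+S\delta=v+\OO(\eps)\geq4$. By monotonicity $Sy\geq4$ on
$G\cap[T,\infty)$, and~(\ref{eq.rec}) yields
$y(t)\leq e^{-4(t-T-1)}$. Thus $\delta(t)=\OO(e^{-4t})$. The geometric
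mean of the two bounds on $\delta$ is $\OO(\eps^{N/2}e^{-2t})$, which
settles the case $t\geq0$.
\end{proof}

The asymptote of $v_n$ at $+\infty$ is $A_nt+B_n$, where
\[
 A_n\egaldef\int_\RR h(s)g_n(s)\,ds,\qquad
 B_n\egaldef-\int_\RR s\,h(s)g_n(s)\,ds .
\]
In particular $A_0=A>0$ and $B_0=-Am$. Introduce the formal series
$\cA\egaldef\sigma\sum A_n\eps^n$ and $\cB\egaldef\sigma\sum B_n\eps^n$.
With $\kappa\egaldef-A_1/A^2$, define the numbers $p_n$ and $q_n$ by
\[
 \frac1{\eps^2\cA}=\frac1{A\eps^2}+\frac\kappa\eps
     +\sum_{n\geq0}p_n\eps^n,\qquad
 \frac{1/\eps-\cB}{\cA}=\frac1{A\eps}+m+\kappa+\sum_{n\geq1}q_n\eps^n .
\]

\begin{theo}\label{theo.main}
For every integer $d\geq1$, as $\eps=-\log\rho\downarrow0$ and uniformly
over the solutions of~(\ref{eq.mf}),
\begin{align}
 \EX&=\frac1{A\eps^2}+\frac\kappa\eps+\sum_{n=0}^{d-1}p_n\eps^n
      +\OO(\eps^d),\label{eq.mean}\\
 \rho\xi&=\exp\Bigl[\frac1{A\eps}+m+\kappa+\sum_{n=1}^{d-1}q_n\eps^n\Bigr]
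      \bigl(1+\OO(\eps^d)\bigr).\label{eq.xi}
\end{align}
\end{theo}

\begin{proof}
Let $\cA_N\egaldef\sigma\sum_{n<N}A_n\eps^n$ and
$\cB_N\egaldef\sigma\sum_{n<N}B_n\eps^n$. By~(\ref{eq.S1})
and~(\ref{eq.anchor}), $e^L\geq Sy(L)=1/\eps$. For $t\geq L$, therefore,
\[
 v_n(t)-A_nt-B_n=\int_t^\infty(s-t)h(s)g_n(s)\,ds
   =\OO(e^{-(N+1)t})=\OO(\eps^{N+1}),
\]
so that $V(t)=\cA_Nt+\cB_N+\OO(\eps^{N+1})$. Lemma~\ref{lem.stab} gives
\begin{align*}
 S\delta(L)&=\eps\sum_{t\in G}(L-t)e^t\delta(t)=\OO(\eps^{N/2}L),\\
 S\delta(L+\eps)-S\delta(L)&=\eps^2\sum_{t\in G}e^t\delta(t)
    =\OO(\eps^{1+N/2}).
\end{align*}
Since $Sy=V+S\delta$, the relations~(\ref{eq.anchor}) become
\[
 \frac1\eps=\cA_NL+\cB_N+\OO(\eps^{N/2}L),\qquad
 \frac1{\eps^2\EX}=\cA_N+\OO(\eps^{N/2}).
\]
As $\cA_N\to A>0$, the first one forces $L=\OO(1/\eps)$, and then
\[
 L=\frac{1/\eps-\cB_N}{\cA_N}+\OO(\eps^{N/2-1}),\qquad
 \EX=\frac1{\eps^2\cA_N}+\OO(\eps^{N/2-2}).
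\]
Taking $N=2d+4$ concludes the proof.
\end{proof}

\section{Remarks and complements}\label{sec.rem}

The equivalents $\EX\sim1/(A\eps^2)$ and $\log\xi\sim1/(A\eps)$ only
require $N=1$, that is $V=\sigma v$, and Lemma~\ref{lem.ode}(b) is then
not needed. Uniqueness of the solution plays no role above. Existence
can be obtained by reading Lemma~\ref{lem.rec} backwards.

\begin{lemme}\label{lem.exist}
Equation~(\ref{eq.mf}) has a solution for each $\rho\in(0,1)$.
\end{lemme}

\begin{proof}
For continuous $f:\RR\to[0,1]$, let
$\Psi f(t)\egaldef\prod_{j\geq1}\bigl(1-\eps Sf(t-j\eps)\bigr)^+$. Then
$|\Psi f-\Psi\tilde f|(t)\leq\eps\sum_{j\geq1}S|f-\tilde f|(t-j\eps)$.
Since $S(e^{(n-1)t})\leq e^{nt}/n^2$ and
$\eps\sum_{j\geq1}e^{-nj\eps}\leq1/n$, the bound~(\ref{eq.picard}) holds
for $\Psi$ as well. So $\Psi$ has a continuous fixed point $y$, with
$y(-\infty)=1$. The function $Sy$ is continuous and vanishes at
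$-\infty$. It is unbounded, because
$Sy(t+j\eps)\geq\eps^2je^ty(t)$. Let $L$ be the smallest root of
$\eps Sy=1$, and $\beta_k\egaldef\eps^3e^{L-k\eps}y(L-k\eps)$. Then
$\sum k\beta_k=1$, and~(\ref{eq.rec}) holds and reads
$\beta_{k+1}\sum_\ell((k+1)\wedge\ell)\beta_\ell=\rho\beta_k$. Hence
$\alpha_k=\beta_k/\sum_\ell\beta_\ell$ is a solution.
\end{proof}

It remains to see that the first correction term does not vanish.

\begin{lemme}\label{lem.kappa}
One has $\kappa\geq1/(6A)$.
\end{lemme}

\begin{proof}
For $N\geq2$, (\ref{eq.Y}) gives $Y=c+\eps cg_1+\OO(\eps^2)$, so that
$f_1=-c''/(2c)$ and $g_1'+v_1=(v'-v^2)/2$. As $g_1=v_1''/h$ and
$h'=(1-v)h$, the function $w\egaldef v+6v_1$ satisfies
\[
 w'''+(v-1)w''=h\,(v+3v'-3v^2-w).
\]
Crocco's classical device of taking $v'$ as the independent variable
suggests the combinations
\[
 Z\egaldef2vh-(v-1)w'-w'',\qquad W\egaldef v^2+v-v'+w-\frac{v'w'}h .
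\]
Both vanish at $-\infty$, because $v'/h\leq1/c$. Direct differentiation
gives
\[
 Z'=hW,\qquad W'=v'-h+\frac{v'}h\,Z .
\]
Now $v'-h=I(vh)\geq0$. So $W\geq PW$, where $P$ is the positive operator
$Pf\egaldef I\bigl((v'/h)\,I(hf)\bigr)$, and thus $W\geq P^nW$ for all
$n$. On a half-line $(-\infty,T]$, both $|W|$ and $v'/h$ are bounded by
some $M$, and $|P^nW|\leq M^{n+1}e^{nt}/(n!)^2\to0$. Hence $W\geq0$ and
$Z=I(hW)\geq0$. Finally $Z/v\to-w'(+\infty)=-(A+6A_1)$ as
$t\to+\infty$, so that $A_1\leq-A/6$.
\end{proof}

By~(\ref{eq.mean}) and Lemma~\ref{lem.kappa}, $\EX-1/(A\eps^2)$ tends to
$+\infty$, which disproves~(\ref{eq.FL}). In the formula for $\rho\xi$,
the constant in the exponent is $m+\kappa$ by~(\ref{eq.xi}). The value
$-m$ in~(\ref{eq.FL}) appears to be a slip of sign, since the equation
from which it is deduced in~\cite{FL} gives $+m$; Lemma~\ref{lem.kappa}
excludes $+m$. The printed value would require $\kappa=-2m$. We have
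tested this last possibility only by a rough numerical evaluation, on
which nothing above depends, and which gives $m\approx-0.16$ and
$\kappa\approx0.16$.

\end{document}
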